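\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A Short Convergence Proof for Post-Decision State Learning in Energy Harvesting Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge computing site that runs on renewable energy has to ration its battery without knowing the statistics of its workload or its power supply. Xu, Chen and Ren proposed a post-decision state learning algorithm for this task, and deduced its convergence from the ordinary differential equation method of stochastic approximation. In this paper, we prove convergence from first principles. The averaged noise vanishes because its cube has summable increments, and the limiting error vanishes because it is at most the discount factor times itself. The proof uses no differential equation, no stochastic approximation theorem and no martingale convergence theorem. It covers the algorithm as specified, with asynchronous updates, estimated costs and outdated table entries. We make explicit a visiting condition that the original statement omits, and show that it is necessary. We also show by an example that the accompanying monotone policy theorem fails as stated, and give a short proof of a corrected version.
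\end{abstract}

\section{Introduction}
A base station equipped with servers can either process a request on the spot or forward it to a distant cloud. When the site is powered by sun and wind, this choice has lasting effects, since energy spent on the present workload is unavailable for the next one. Xu, Chen and Ren \cite{xu} modeled the trade-off as a Markov decision process (MDP) and designed an online algorithm around the post-decision state (PDS). Their main theorem \cite[Theorem 1]{xu} asserts that the algorithm learns the optimal post-decision value function if the learning rates have a divergent sum and a convergent sum of squares.

The argument in \cite{xu} is brief because it delegates the work to two substantial results: the ordinary differential equation (ODE) theorem of Borkar and Meyn \cite{borkar}, and the stability of the ODE associated with a maximum norm contraction. Completing it would take more work. The algorithm updates only part of each table in a slot, it learns the cost along with the values, and it reads entries that may have been computed long ago. The ODE in \cite{xu} reflects none of these features.

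In this paper, we give a complete proof that needs no such machinery. The contributions are the following.
\begin{itemize}
\item We control all the sampling noise by a second moment bound and the expansion of a cube. Apart from conditioning, the only probabilistic fact involved is that a nonnegative series with summable expectations converges almost surely.
\item We read one inequality off each update rule. For the limiting errors $L_c$, $L_C$, $L_V$ of the three tables and the discount factor $\delta<1$, they are
\[
L_c=0,\qquad L_C\le L_c+\delta L_V,\qquad L_V\le L_C .
\]
Convergence follows at once, with no relation between the two learning rates and no bound on the age of an entry.
\item We settle the companion claim \cite[Theorem 2]{xu} that the optimal power demand is non-decreasing in the battery level. It fails in a system with five battery levels. It holds when the harvest always covers the basic load.
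\end{itemize}

Section II compares our proof with earlier ones. Sections III--V recall the model, the MDP and the algorithm. Section VI contains all the proofs, and Section VII concludes.

\section{Related Work}
Convergence of PDS learning is usually obtained by appeal to a general theorem, either on the ODE method \cite{xu} or on contractive stochastic iterations \cite{sharma}. The direct proofs with which ours should be compared were written for Q-learning and its relatives. Watkins and Dayan \cite{watkins} build an auxiliary MDP, the action-replay process. The elementary account of Regehr and Ayoub \cite{regehr} follows this route and imports the almost sure Robbins--Monro theorem. Tsitsiklis \cite{tsitsiklis} subtracts an averaged noise sequence and runs an induction over shrinking error bounds. Szepesv\'ari and Littman \cite{szepesvari} compare the iterates with a process whose target is frozen at the optimal value function.

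The closest recent treatments are those of Delattre and Fournier \cite[Section 4]{delattre}, who reduce an abstract contractive iteration to a scalar Robbins--Monro lemma, and Belomestny \emph{et al.} \cite{belomestny}, who apply the martingale convergence theorem and then estimate weighted tail sums of the noise. For learning rates indexed by the slot number, one must also show that every state receives infinite total weight. Karandikar and Vidyasagar \cite{karandikar} treat this point for irreducible chains and non-increasing rates.

Our proof borrows several ideas. The subtraction of averaged noise is from \cite{tsitsiklis}, the centering at the optimal value function is as in \cite{szepesvari}, and closing a contraction argument with a limit superior is folklore. The second moment bound goes back to Robbins and Monro \cite{robbins}. That a slowly varying nonnegative sequence with a finite weighted sum tends to zero is known in optimization \cite{alber}, and our use of the cube is a discrete form of Tao's alternative to Barb\u{a}lat's lemma \cite{tao}. What we add is the combination. It replaces the imported limit theorem by two displayed inequalities, and it dispenses with the auxiliary MDP, the induction over error bounds and the tail sum estimates.

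Regarding policy structure, Sayedana and Mahajan \cite{sayedana} found non-monotone optimal policies for energy harvesting transmitters with a data queue. Our example has no queue and arises from the backup power rule. Our positive result uses classical marginal allocation \cite{fox}.

\section{System Model}
We use the model of \cite{xu}, with the conventions of the MDP in Section IV of that paper. Write $y^+=\max\{y,0\}$.

\subsection{Workload and green power}
The workload rate, environment state and network congestion in slot $t$ form the exogenous state $x(t)=(\lambda(t),e(t),h(t))$, a Markov chain on a finite set $\mathcal X$. After the decision in slot $t$, the site harvests an integer amount $g(t)\ge0$ of energy. Let $\F_t$ be generated by $x(0),g(0),\dots,g(t-1),x(t)$. Given $\F_t$, the law of $(x(t+1),g(t))$ depends only on $x(t)$, and that of $g(t)$ depends only on $e(t)$. Decisions do not affect these laws. We write $\E_x$ for expectation over the pair $(x',g)$ that follows $x$.

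\subsection{Delay cost and power demand}
Processing workload $\mu\le\lambda$ on $m\le M$ local servers takes power $d_{com}(m,\mu)$, with $d_{com}(0,0)=0$. The delay cost is the sum of local, offloading and wireless terms,
\[
c_{delay}(x,m,\mu)=c_{lo}(m,\mu)+(\lambda-\mu)h+c_{wi}(\lambda).
\]
The least delay cost for a computing power demand $a$ is
\begin{equation}\label{f}
f(x,a)=\min\{c_{delay}(x,m,\mu): d_{com}(m,\mu)=a\}.
\end{equation}
As in \cite{xu}, the minimum is taken to be attained whenever the problem is feasible.

\subsection{Battery}
The battery level is $b\in\{0,\dots,B\}$. Basic operation takes an integer amount $d_{op}(\lambda)\ge0$ of energy. If $b<d_{op}(\lambda)$, a backup supply provides it at unit price $\phi$ and nothing is computed locally. Otherwise it comes from the battery.

\section{Problem Formulation}
The state is $s=(x,b)$. The action set $\mathcal A(s)$ consists of the integers $0\le a\le(b-d_{op}(\lambda))^+$ for which \eqref{f} is feasible. With battery depreciation price $\omega>0$, the realized cost is
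\[
c(s,a,g)=\begin{cases}
c_{delay}(x,0,0)+\phi\,d_{op}(\lambda),& b<d_{op}(\lambda),\\
f(x,a)+\omega(a-g)^+,& b\ge d_{op}(\lambda).
\end{cases}
\]
This function is bounded, and its mean is $c(s,a)=\E_x\,c(s,a,g)$. The aim is to minimize the expected total cost discounted by $\delta\in[0,1)$. The optimal cost from state $s$ is denoted by $C^*(s)$.

\section{Post-Decision State Based Online Learning}
\subsection{Post-Decision State}
Action $a$ takes $s=(x,b)$ to the PDS
\[
s^a=\begin{cases}
(x,b),& b<d_{op}(\lambda),\\
(x,\,b-d_{op}(\lambda)-a),& b\ge d_{op}(\lambda).
\end{cases}
\]
From a PDS $(x,b)$ the system moves to $(x',\min\{b+g,B\})$. Thus $C^*$ and the post-decision value function $V^*$ are the unique solution of the Bellman equations
\begin{align}
C^*(s)&=\min_{a\in\mathcal A(s)}\{c(s,a)+\delta V^*(s^a)\},\label{bellC}\\
V^*(x,b)&=\E_x\,C^*(x',\min\{b+g,B\}).\label{bellV}
\end{align}
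The optimal actions are the minimizers in \eqref{bellC}.

\subsection{The algorithm}
The algorithm of \cite{xu} keeps three tables $\hat c^t$, $\hat C^t$ and $\hat V^t$. They start at zero there; we allow any initial values. Slot $t$ consists of four steps, and entries not mentioned are left unchanged.

\textbf{Step 1}: Take an action minimizing $\hat c^t(s(t),a)+\delta\hat V^t(s(t)^a)$.

\textbf{Step 2}: For all $s$ with environment state $e(t)$ and all $a\in\mathcal A(s)$, set
\begin{equation}\label{upc}
\hat c^{t+1}(s,a)=(1-\rho_t)\hat c^t(s,a)+\rho_t\,c(s,a,g(t)).
\end{equation}

\textbf{Step 3}: For the same states $s$, set
\begin{equation}\label{upC}
\hat C^{t+1}(s)=\min_{a\in\mathcal A(s)}\{\hat c^{t+1}(s,a)+\delta\hat V^t(s^a)\}.
\end{equation}

\textbf{Step 4}: For $x=x(t)$ and all $b$, set
\begin{equation}\label{upV}
\hat V^{t+1}(x,b)=(1-\alpha_t)\hat V^t(x,b)+\alpha_t\,\hat C^{t+1}\big(x(t+1),\min\{b+g(t),B\}\big).
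\end{equation}

The learning rates $\rho_t,\alpha_t\in[0,1]$ are deterministic, may coincide, and satisfy
\begin{equation}\label{RM}
\sum_t\rho_t=\sum_t\alpha_t=\infty,\qquad \sum_t(\rho_t^2+\alpha_t^2)<\infty .
\end{equation}

\section{Algorithm Analysis}
\subsection{Convergence of the PDS learning algorithm}
The statement in \cite{xu} leaves two points tacit. It writes \eqref{RM} only for $\rho_t$, and it does not say that the exogenous states are all visited. The exact requirement is that, almost surely (a.s.),
\begin{equation}\label{visit}
\sum_t\rho_t\ind{e(t)=e}=\sum_t\alpha_t\ind{x(t)=x}=\infty
\quad\text{for all }x=(\lambda,e,h)\in\mathcal X .
\end{equation}
After the theorem we show that \eqref{visit} is automatic for an irreducible aperiodic chain and that it cannot be weakened.

The proof rests on one lemma, which says that averaging removes the noise and does not enlarge the bias.

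\begin{lemma}\label{avg}
Let $\theta_t\in[0,1]$ be $\F_t$-measurable, with $\sum_t\theta_t=\infty$ a.s.\ and $\sum_t\E\theta_t^2<\infty$. Let $\xi_t$ be $\F_{t+1}$-measurable and uniformly bounded, with $\E[\xi_t\mid\F_t]=0$. If real random sequences $z_t,u_t$ satisfy
\[
z_{t+1}=(1-\theta_t)z_t+\theta_t(u_t+\xi_t),
\]
then $\limsup_t|z_t|\le\limsup_t|u_t|$ a.s.
\end{lemma}

\begin{proof}
Rescale so that $|\xi_t|\le1$. Put $w_0=0$ and $w_{t+1}=(1-\theta_t)w_t+\theta_t\xi_t$, so that $|w_t|\le1$. When we square, the cross term has mean zero, and hence
\[
\E w_{t+1}^2\le\E w_t^2-\E[\theta_tw_t^2]+\E\theta_t^2 .
\]
Summing gives $\sum_t\E[\theta_tw_t^2]\le\sum_t\E\theta_t^2<\infty$. So $\sum_t(\theta_tw_t^2+\theta_t^2)<\infty$ a.s. The increment $D_t=w_{t+1}-w_t$ satisfies $|D_t|\le2\theta_t$, and therefore
\[
|w_{t+1}^3-w_t^3|=|3w_t^2D_t+(2w_t+w_{t+1})D_t^2|\le6\theta_tw_t^2+12\theta_t^2 .
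\]
The right side is summable, so $w_t^3$ converges, and so does $w_t$. The limit is $0$, since $\sum_t\theta_tw_t^2<\infty=\sum_t\theta_t$.

The difference $v_t=z_t-w_t$ satisfies $v_{t+1}=(1-\theta_t)v_t+\theta_tu_t$. Fix a sample path and any $q>\limsup_t|u_t|$. From some slot $T$ on,
\[
|v_{t+1}|-q\le(1-\theta_t)(|v_t|-q).
\]
As $\prod_{t\ge T}(1-\theta_t)=0$, we get $\limsup_t|z_t|=\limsup_t|v_t|\le q$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{RM} and \eqref{visit}. From any initial tables, $\hat V^t\to V^*$, $\hat C^t\to C^*$ and $\hat c^t\to c$ a.s.
\end{theorem}

\begin{proof}
Let $K$ bound $|\hat c^0|$ and all $|c(s,a,g)|$, and let $R\ge K/(1-\delta)$ bound $|\hat C^0|$ and $|\hat V^0|$. Since $K+\delta R\le R$, the updates preserve the bounds $|\hat c^t|\le K$ and $|\hat C^t|,|\hat V^t|\le R$. In the maximum norm, the limiting errors
\[
L_c=\limsup_t\|\hat c^t-c\|,\quad
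L_C=\limsup_t\|\hat C^t-C^*\|,\quad
L_V=\limsup_t\|\hat V^t-V^*\|
\]
are thus finite. The tables are finite, so we may bound these errors one entry at a time.

\emph{Cost table.} Fix $(s,a)$, with environment state $e$. By \eqref{upc}, Lemma \ref{avg} applies to $z_t=\hat c^t(s,a)-c(s,a)$ with
\[
\theta_t=\rho_t\ind{e(t)=e},\quad u_t=0,\quad
\xi_t=\ind{e(t)=e}\big(c(s,a,g(t))-c(s,a)\big).
\]
Hence $L_c=0$.

\emph{Normal value table.} By \eqref{visit}, each entry is overwritten infinitely often. By \eqref{bellC} and \eqref{upC}, the value written in slot $t$ has error at most $\|\hat c^{t+1}-c\|+\delta\|\hat V^t-V^*\|$. Hence $L_C\le L_c+\delta L_V$.

\emph{Post-decision value table.} Fix $(x,b)$ and put $s'_t=(x(t+1),\min\{b+g(t),B\})$. By \eqref{upV}, Lemma \ref{avg} applies to $z_t=\hat V^t(x,b)-V^*(x,b)$ with
\begin{gather*}
\theta_t=\alpha_t\ind{x(t)=x},\qquad u_t=\hat C^{t+1}(s'_t)-C^*(s'_t),\\
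\xi_t=\ind{x(t)=x}\big(C^*(s'_t)-V^*(x,b)\big),
\end{gather*}
where $\E[\xi_t\mid\F_t]=0$ by \eqref{bellV}. Hence $L_V\le L_C$.

Altogether $L_V\le L_C\le\delta L_V<\infty$, so $L_V=L_C=0$.
\end{proof}

There are finitely many states and actions, and each suboptimal action misses the minimum in \eqref{bellC} by a positive amount. So, almost surely, Step 1 selects only optimal actions from some slot on.

The next lemma, applied to both rates, shows that \eqref{RM} alone suffices under the usual assumptions on the exogenous chain.

\begin{lemma}\label{clock}
Let the chain $x(t)$ be irreducible, and let $\beta_t\in[0,1]$ be deterministic with $\sum_t\beta_t=\infty$. If the chain is aperiodic, or if $\beta_t$ is non-increasing, then $S=\sum_t\beta_t\ind{x(t)=x}$ is a.s.\ infinite for every $x$.
\end{lemma}

\begin{proof}
In the aperiodic case, choose $k$ and $p>0$ such that all $k$-step transition probabilities are at least $p$. Choose a residue $r$ for which $\gamma_n=\beta_{r+nk}$ has a divergent sum, and put $I_n=\ind{x(r+nk)=x}$. In the non-increasing case, choose $k$ and $p>0$ such that, from every state, $x$ is visited in the next $k$ slots with probability at least $p$. Put $\gamma_n=\beta_{nk}$, and let $I_n$ indicate a visit to $x$ during $((n-1)k,nk]$.

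In both cases $S\ge\sum_{n\ge1}\gamma_nI_n$, $\sum_n\gamma_n=\infty$ and $\Pr(I_n=1\mid I_1,\dots,I_{n-1})\ge p$. Since $e^{-\gamma}\le1-\gamma/2$ on $[0,1]$, successive conditioning gives $\E e^{-S}\le\prod_{n\ge1}(1-p\gamma_n/2)=0$.
\end{proof}

Condition \eqref{visit} cannot be omitted, even for an irreducible chain and zero initial tables. Let $x(t)$ alternate between two states, and let $\rho_t=\alpha_t$ equal $1/(t+2)$ for even $t$ and $0$ for odd $t$. Then \eqref{RM} holds, but $\hat V^t$ stays zero at the state seen in odd slots, while $V^*>0$ if the costs are positive.

In fact, for rates below $1$, condition \eqref{visit} is necessary for the conclusion of Theorem \ref{main}. The updates preserve order and do not depend on the actions taken. So adding $1$ to every entry of $\hat V^0$ raises $\hat V^t(x,b)$ by at least $\prod_{j<t}(1-\alpha_j\ind{x(j)=x})$. If the second sum in \eqref{visit} is finite, this product stays away from zero, and the two runs cannot both tend to $V^*$. The same argument with $\hat c^0$ handles the first sum.

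\subsection{Structure of the Optimal Policy}
Theorem 2 of \cite{xu} states that the optimal demand is non-decreasing in $b$ whenever $c_{lo}$ and $d_{com}$ are jointly convex. Its proof takes the post-decision battery level to be $b-a$, which leaves out the basic load and the backup rule. With these included, the statement is false.

\begin{proposition}\label{counter}
There is an instance with jointly convex $c_{lo}$ and $d_{com}$ whose unique optimal policy has $\pi^*(x,3)=1$ and $\pi^*(x,4)=0$.
\end{proposition}

\begin{proof}
Take a single exogenous state, with $\lambda=h=M=d_{op}=\omega=2$, $B=4$, $\phi=6$ and $\delta=1/2$. Let $g$ be $0$ or $4$ with equal probability. Let $c_{lo}=2(\mu-m)^+$ and $d_{com}=(m+\mu)/2$. Then $c_{delay}=4+c_{wi}-2\min\{m,\mu\}$, so \eqref{f} is solved by $m=\mu=a$. The mean depreciation cost is $a$. After the constant $4+c_{wi}$ is subtracted from all costs, $c(s,a)$ equals $12$ for $b<2$ and $-a$ for $b\ge2$. Substitution shows that \eqref{bellC} and \eqref{bellV} are solved, for $b=0,\dots,4$, by
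\[
C^*=(16.5,\ 16.5,\ 4.5,\ 3.5,\ 1.5),\qquad V^*=(9,\ 9,\ 3,\ 2.5,\ 1.5).
\]
For $b\le2$ the action $0$ is forced. At $b=3$ the actions $0,1$ have values $4.5,\,3.5$. At $b=4$ the actions $0,1,2$ have values $1.5,\,3.5,\,2.5$.
\end{proof}

At level $4$ the site can save enough to avoid the backup supply in the next slot. At level $3$ it cannot, so it spends its spare unit. We now prove monotonicity when this effect is absent. Assume from here on that $(m,\mu)$ ranges over a convex set, as the proof in \cite{xu} also requires, that $c_{lo}$ and $d_{com}$ are jointly convex, and that $d_{com}$ is continuous. The demands for which \eqref{f} is feasible then form an interval. For fixed $x$, put
\[
k(a)=f(x,a)+\omega\,\E_x(a-g)^+,\qquad p_a=k(a-1)-k(a),
\]
so that $p_a$ is the gain from spending an $a$-th unit of energy.

\begin{lemma}\label{gain}
If $a\ge1$ and $p_{a+1}>0$, then $p_a\ge p_{a+1}$.
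\end{lemma}

\begin{proof}
Let $y_-$ and $y_+$ solve \eqref{f} for the demands $a-1$ and $a+1$. Their midpoint uses power at most $a$, so some point on the segment from the midpoint to $y_+$ uses exactly $a$. By convexity of $c_{delay}$,
\[
f(x,a)\le\max\Big\{\tfrac12\big(f(x,a-1)+f(x,a+1)\big),\ f(x,a+1)\Big\}.
\]
The depreciation term is non-decreasing in $a$, so $p_{a+1}>0$ forces $f(x,a)>f(x,a+1)$. Hence $2f(x,a)\le f(x,a-1)+f(x,a+1)$. The depreciation term is convex, so $k$ satisfies the same inequality.
\end{proof}

\begin{theorem}\label{mono}
Suppose also that $\min\{g,B\}\ge d_{op}(\lambda')$ for every pair $(x',g)$ that can occur, where $\lambda'$ is the workload in $x'$. (This includes the case $d_{op}=0$.) Then there is an optimal policy that is non-decreasing in $b$ for every $x$.
\end{theorem}

\begin{proof}
Let $V$ be any function that is convex and non-increasing in $b$, and fix $x$. The gains from saving, $q_j=\delta(V(x,j-1)-V(x,j))$ for $1\le j\le B$, are nonnegative and non-increasing. For $n=b-d_{op}(\lambda)\ge0$,
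\begin{equation}\label{merge}
c(s,a)+\delta V(s^a)=k(0)+\delta V(x,0)-\sum_{i=1}^ap_i-\sum_{j=1}^{n-a}q_j .
\end{equation}
By Lemma \ref{gain}, the positive $p_i$ form a non-increasing initial run. Merge this run with $(q_j)$ into one non-increasing list, keeping the order within each. The list has at least $B\ge n$ terms, all nonnegative, so its first $n$ terms are the $n$ largest of all the gains. They consist of initial segments of $(p_i)$ and $(q_j)$. Hence \eqref{merge} is minimized by taking $a$ to be the number of $p_i$ among them. This number is non-decreasing in $n$, and the minimum $C(x,b)$ is convex and non-increasing on $d_{op}(\lambda)\le b\le B$.

Extending $C(x',\cdot)$ as a constant beyond $B$ preserves both properties. By the hypothesis on $g$, the function $\E_x\,C(x',\min\{b+g,B\})$ is therefore convex and non-increasing on $0\le b\le B$. So value iteration started at $V=0$ preserves these properties, and its limit $V^*$ has them. The merging rule for $V=V^*$, together with the forced action $0$ for $b<d_{op}(\lambda)$, is the required policy.
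\end{proof}

\section{Conclusion}
In this paper, we proved the convergence theorem of \cite{xu} from one scalar lemma and three inequalities between limiting errors, under a visiting condition that is both necessary and sufficient. The argument uses only the finiteness of the tables, the boundedness of the costs and the discount factor, and nothing about the shape of the delay or power functions. The monotonicity of the optimal policy is more fragile: it can fail because of the backup supply, and it holds when the harvest covers the basic load.

\begin{thebibliography}{99}
\bibitem{xu} J.~Xu, L.~Chen, and S.~Ren, ``Online learning for offloading and autoscaling in energy harvesting mobile edge computing,'' arXiv:1703.06060, 2017.

\bibitem{borkar} V.~S. Borkar and S.~P. Meyn, ``The O.D.E. method for convergence of stochastic approximation and reinforcement learning,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~2, pp. 447--469, 2000.

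\bibitem{sharma} N.~Sharma, N.~Mastronarde, and J.~Chakareski, ``Accelerated structure-aware reinforcement learning for delay-sensitive energy harvesting wireless sensors,'' arXiv:1807.08315, 2018.

\bibitem{watkins} C.~J. C.~H. Watkins and P.~Dayan, ``Q-learning,'' \emph{Machine Learning}, vol.~8, pp. 279--292, 1992.

\bibitem{regehr} M.~T. Regehr and A.~Ayoub, ``An elementary proof that Q-learning converges almost surely,'' arXiv:2108.02827, 2021.

\bibitem{tsitsiklis} J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol.~16, pp. 185--202, 1994.

\bibitem{szepesvari} C.~Szepesv\'ari and M.~L. Littman, ``A unified analysis of value-function-based reinforcement-learning algorithms,'' \emph{Neural Computation}, vol.~11, no.~8, pp. 2017--2060, 1999.

\bibitem{delattre} S.~Delattre and N.~Fournier, ``Markov decision processes: On the convergence of the Monte-Carlo first visit algorithm,'' arXiv:2501.08800, 2025.

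\bibitem{belomestny} D.~Belomestny, A.~Gasnikov, E.~Gladin, A.~Naumov, A.~Rubtsov, Y.~Sapronov, D.~Tiapkin, and N.~Yudin, ``Mathematical methods of reinforcement learning,'' arXiv:2607.06935, 2026.

\bibitem{karandikar} R.~L. Karandikar and M.~Vidyasagar, ``Convergence of batch asynchronous stochastic approximation with applications to reinforcement learning,'' arXiv:2109.03445, 2021.

\bibitem{robbins} H.~Robbins and S.~Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, no.~3, pp. 400--407, 1951.

\bibitem{alber} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp. 23--35, 1998.

\bibitem{tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p. 698, 1997.

\bibitem{sayedana} B.~Sayedana and A.~Mahajan, ``Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters,'' arXiv:1910.03556, 2019.

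\bibitem{fox} B.~Fox, ``Discrete optimization via marginal analysis,'' \emph{Management Science}, vol.~13, no.~3, pp. 210--216, 1966.
\end{thebibliography}
\end{document}
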